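# How Far Can Ensembling Reduce Hypergradient Variance? A Square-Root Law and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based hyperparameter optimization estimates a derivative from randomly split data. Zhou et al. recently proposed averaging this hypergradient over $U$ splittings, and stated a variance bound $O(L^2/(Um))$ for $L$-smooth losses and $m$ training examples. We determine the true variance for regularized linear classifiers trained with an $L$-smooth hinge loss, up to and including the support vector machine (SVM). With $N$ examples in total, it has order

$$\frac{\min\{L,m\}}{Um}+\frac{\min\{L,\sqrt m\}}{N},$$

and we find the exact constant of the second term. At a fixed splitting ratio, ensembling gains only a constant factor when $L\le\sqrt N$, but it gains a factor $\sqrt N$ for the SVM. The statistical bias is $O(1/m)$ uniformly in $L$. We then prove that no estimator has a better worst-case bias-variance trade-off, up to constants. The minimax mean squared error is $\Theta(\min\{L/N,N^{-4/5}\})$. For the SVM, the ensemble attains it by training on only $N^{2/5}$ examples per splitting.

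## 1 Introduction

Gradient-based hyperparameter optimization (HPO) tunes a learning algorithm by differentiating its validation loss [2, 3]. Much of its theory concerns the error from solving the inner problem inexactly on fixed data [4, 5]. However, even an exact hypergradient is random, because it depends on the sample and on how the sample is split.

Zhou, Shu, Liu and Meng [1] study this variance. They propose the *ensemble hypergradient* (EHG), the average $\widehat\nabla_U f$ over $U$ splittings of one dataset into $m$ training and $n$ validation examples. For $L$-smooth losses, with the other problem constants fixed and $n\asymp m$, their bounds [1, §3.3.2, §3.3.4] read

$$\operatorname{Var}(\widehat\nabla_U f)=O\!\left(\frac{L^2}{Um}\right). \tag{1}$$

The derivation of (1) treats the $U$ hypergradients as independent, although they share data. One should therefore expect a variance floor as $U\to\infty$ [7], and the size of this floor decides how much ensembling can help. Moreover, (1) says nothing for the hinge loss, which is used in the ablation on $U$ in [1].

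We settle both issues on a family of problems that runs from smooth losses to the hinge loss. Table 1 compares the results.

**Table 1.** Hypergradient estimation from $N=m+n$ examples.

| | One splitting | Variance as $U\to\infty$ | Statistical bias | Lower bound | Hinge loss |
|---|---|---|---|---|---|
| Stated in [1] | $O(L^2/m)$ | $0$ | ✗ | ✗ | ✗ |
| This paper | $\Theta(\min\{L,m\}/m)$ | $\Theta(\min\{L,\sqrt m\}/N)$ | $O(1/m)$ | ✓ | ✓ |

Our contributions are as follows.

(1) We determine the variance of EHG jointly in $L,U,m,N$, with the exact constant of its floor (Theorem 6). On this family, (1) is too pessimistic in $L$ and fails for large $U$.

(2) We prove that the bias relative to the population hypergradient is $O(1/m)$ for every $L$ (Theorem 3), even when the empirical Hessian does not concentrate.

(3) We prove matching lower bounds for every data-independent splitting scheme (Proposition 7) and for every estimator (Theorem 8).

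(4) For the SVM, we show that the number of useful splittings has order $\sqrt N$. Every fixed splitting ratio is polynomially suboptimal, whereas $m\asymp N^{2/5}$ is minimax optimal (Theorem 10).

Section 2 sets up the problem. Section 3 analyzes EHG, Section 4 gives the lower bounds, and Section 5 treats the SVM. Section 6 discusses related work. All proofs are in the appendices.

## 2 Preliminary

### 2.1 The Bilevel Problem

An example with features $x\in\mathbb R^r$ and label $\pm1$ is represented by $z=\pm x$. The data $z_1,\dots,z_N$ are i.i.d. with density $p$.

Fix a Lipschitz probability density $\kappa$ with $0<\kappa\le1$ on $(-1,1)$ and $\kappa=0$ elsewhere. The training loss is the smoothed hinge

$$\varphi(t)=\int(1+w/L-t)_+\,\kappa(w)\,dw,\qquad \varphi''(t)=L\kappa(L(t-1)).$$

It is convex, 1-Lipschitz and $L$-smooth. We take $L<\infty$ until Section 5. The validation loss $\ell$ is a fixed convex 1-Lipschitz function with right derivative $\ell'$.

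On a splitting $(\mathcal D^{tr},\mathcal D^{val})$ of sizes $m$ and $n$, the HPO objective is

$$\frac1n\sum_{z\in\mathcal D^{val}}\ell(z^\top\hat\theta),\qquad\text{s.t.}\quad \hat\theta=\arg\min_\theta\ \frac1m\sum_{z\in\mathcal D^{tr}}\varphi(z^\top\theta)+\frac\lambda2\|\theta\|^2 .$$

Its derivative at a fixed $\lambda>0$ is

$$\widehat\nabla f=-\Big(\frac1n\sum_{z\in\mathcal D^{val}}\ell'(z^\top\hat\theta)z\Big)^{\!\top}J\hat\theta,\qquad J=(\lambda I+\hat H(\hat\theta))^{-1}, \tag{2}$$

where $\hat H(\theta)=\frac1m\sum_{z\in\mathcal D^{tr}}\varphi''(z^\top\theta)zz^\top$.

Replacing averages by expectations gives the population solution $\theta^*$ and the population hypergradient

$$\nabla f^*=-g(\theta^*)^\top Q^{-1}\theta^*,\qquad Q=\lambda I+H(\theta^*),$$

where $g(\theta)=\mathbb E[\ell'(z^\top\theta)z]$ and $H(\theta)=\mathbb E[\varphi''(z^\top\theta)zz^\top]$.

### 2.2 The Ensemble Hypergradient

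The EHG $\widehat\nabla_U f$ averages (2) over $U$ independent uniform splittings of the same data. The case $U=\infty$ means the average over all splittings. As in [1], the splitting ratio is $\gamma=n/m$. With $\overline\nabla f=\mathbb E\widehat\nabla f$,

$$\mathbb E(\widehat\nabla_U f-\nabla f^*)^2=\underbrace{\mathbb E(\widehat\nabla_U f-\overline\nabla f)^2}_{\text{Variance}}+\underbrace{(\overline\nabla f-\nabla f^*)^2}_{\text{Statistical bias}^2}.$$

In [1] the ground truth is $\overline\nabla f$. With exact inner solutions, the error studied there is our variance term.

### 2.3 Assumptions

**Assumption 1.** The reference density $p_0\in C^2(\mathbb R^r)$ is supported in $\{\|z\|\le R\}$.

Let $\theta_0$ be the population solution under $p_0$ for the unsmoothed hinge loss. Let $\nu$ be the measure on the margin hyperplane $\{z^\top\theta_0=1\}$ with surface density $p_0/\|\theta_0\|$. Define

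$$H_0=\int zz^\top d\nu,\qquad Q_0=\lambda I+H_0,\qquad g_0=\mathbb E_{p_0}[\ell'(z^\top\theta_0)z],$$

$$a=Q_0^{-1}g_0,\qquad b=Q_0^{-1}\theta_0,\qquad \Omega=Q_0^{-1}\operatorname{Cov}_{p_0}\!\big(z\mathbf 1\{z^\top\theta_0<1\}\big)Q_0^{-1}.$$

**Assumption 2.** The margin hyperplane meets $\{p_0>0\}$, and $a^\top H_0\theta_0\ne0$.

The first condition gives $H_0\succ0$ and $\Omega\succ0$. It holds, for example, if $p_0>0$ on $\{\|z\|<R\}$ and $\lambda<R\|\mathbb Ez\|$. The second says that curvature affects the hypergradient. It follows from the first when $\ell$ is the hinge loss, since then $g_0=-\lambda\theta_0$. By continuity it also holds when $\ell$ is a sufficiently sharp smoothed hinge.

Let $\mathcal P$ be the class of densities supported in $\{\|z\|\le R\}$ with $\|p-p_0\|_{C^2}\le\varepsilon_0$. Fix any $\gamma_0>0$. Throughout,

$$p\in\mathcal P,\qquad L\ge L_0,\qquad m\ge m_0,\qquad \gamma\ge\gamma_0 .$$

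The constants $\varepsilon_0,L_0,m_0,c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $p_0,R,\lambda,\ell,\kappa,\gamma_0$.

A *regular sequence* is a sequence of such problems with $m\to\infty$, $L\to\infty$ and $\|p-p_0\|_{C^2}\to0$. No relation between $L$ and $m$ is imposed, and $p\equiv p_0$ is allowed.

## 3 Sharp Bias-Variance Analysis of the Ensemble Hypergradient

### 3.1 Analysis of the Bias

**Theorem 3.** Under Assumptions 1–2, $|\overline\nabla f-\nabla f^*|\le C/m$.

**Remark.** At a fixed $\theta$, the matrix $\hat H(\theta)$ has variance of order $L/m$, so one would expect its inversion to create a bias that grows with $L$. However, the density of $\hat\theta$ contains the factor $\det(\lambda I+\hat H)$. This factor turns the inverse into an adjugate, which is affine in the curvature of each example.

### 3.2 Analysis of the Variance

The validation average has conditional variance $O(1/n)$. The main object is therefore

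$$h=\mathbb E[\widehat\nabla f\mid\mathcal D^{tr}]=-g(\hat\theta)^\top J\hat\theta .$$

For $\mathcal D^{tr}=\{z_1,\dots,z_m\}$, let $\zeta_k=\operatorname{Var}(\mathbb E[h\mid z_1,\dots,z_k])$. This is the covariance of $h$ on two training sets that share $k$ examples. We begin with identical training sets.

**Lemma 4.** Under Assumptions 1–2, $\zeta_m\asymp\min\{1,L/m\}$.

For partial overlap, write $\phi_v$ for the centered Gaussian density with (co)variance $v$, and set

$$\mathcal V(x)=\int(a^\top z)^2(b^\top z)^2\,\big\|\varphi''*\phi_{x\,z^\top\Omega z}\big\|_{L^2(\mathbb R)}^2\,\nu(dz).$$

Appendix A shows that $\mathcal V(x)\asymp\min\{L,x^{-1/2}\}$.

**Lemma 5.** Under Assumptions 1–2, along every regular sequence with $k/m\to\tau\in(0,1)$,

$$\zeta_k=(1+o(1))\,\frac\tau m\,\mathcal V\Big(\frac{1-\tau}m\Big).$$

These lemmas lead to the main result.

**Theorem 6.** Under Assumptions 1–2, for all $1\le U\le\infty$,

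$$\operatorname{Var}(\widehat\nabla_U f)\asymp\frac{\min\{L,m\}}{Um}+\frac{\min\{L,\sqrt m\}}N. \tag{3}$$

Along every regular sequence, uniformly in $U$,

$$\operatorname{Var}(\widehat\nabla_U f)=(1+o(1))\left[\frac{\operatorname{Var}(\widehat\nabla_1 f)}U+\Big(1-\frac1U\Big)\frac{\mathcal V(\gamma/N)}N\right]. \tag{4}$$

**Remark.** The floor $\mathcal V(\gamma/N)/N$ is the asymptotic variance of a kernel estimate of $a^\top Hb$ from all $N$ examples. In effect, resplitting convolves $\varphi''$ with a Gaussian of width of order $\sqrt{\gamma/N}$. The splitting ratio acts as a bandwidth.

**Table 2.** Orders of magnitude in (3) at a fixed splitting ratio.

| Smoothness | One splitting | Floor | Useful splittings, and largest gain |
|---|---|---|---|
| $L\le\sqrt N$ | $L/N$ | $L/N$ | $1$ |
| $\sqrt N\le L\le N$ | $L/N$ | $N^{-1/2}$ | $L/\sqrt N$ |
| $L\ge N$ | $1$ | $N^{-1/2}$ | $\sqrt N$ |

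**Discussion.** For smooth $\ell$, our problem satisfies the strong convexity and smoothness conditions of [1] on the bounded region containing the inner iterates. With a small enough inner step size, unrolled hypergradients converge boundedly to (2) as the number of steps grows [4]. Since (1) is stated uniformly in that number, it would also apply to (2). Theorem 6 rules this out for large $U$.

## 4 Lower Bounds on Hypergradient Variance Reduction

### 4.1 Lower Bound for Arbitrary Splitting Schemes

One might try to improve (3) by coordinating the splittings, as in $k$-fold cross-validation or sampling without replacement.

**Proposition 7.** Under Assumptions 1–2, average (2) over any $U$ splittings of sizes $(m,n)$ chosen independently of the data. The variance is at least a constant times the right side of (3). Along every regular sequence, it is at least $(\frac12-o(1))\operatorname{Var}(\widehat\nabla_U f)$.

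### 4.2 Lower Bound for Arbitrary Estimators

The next result also covers truncated differentiation, data-dependent splittings, and methods that do not split the data. For a possibly randomized estimator $\hat D$ based on $N$ examples, put

$$B=\sup_{p\in\mathcal P}|\mathbb E_p\hat D-\nabla f^*(p)|,\qquad V=\sup_{p\in\mathcal P}\operatorname{Var}_p(\hat D).$$

**Theorem 8.** Under Assumptions 1–2, there is a constant $B_0>0$ such that every estimator with $B\le B_0$ satisfies

$$V\ \ge\ \frac cN\min\{L,\ B^{-1/2}\}.$$

**Remark.** By Theorems 3 and 6, EHG with enough splittings has $B\le C/m$ and $V\le C\min\{L,\sqrt m\}/N$. Thus, for each admissible $m$, it has the smallest possible order of worst-case variance among estimators with bias $O(1/m)$. That class includes every unbiased estimator of the ground truth $\overline\nabla f$ of [1].

**Corollary 9.** Under Assumptions 1–2, for $N\ge C$,

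$$\inf_{\hat D}\sup_{p\in\mathcal P}\mathbb E_p(\hat D-\nabla f^*)^2\asymp\min\{L/N,\ N^{-4/5}\}.$$

If $L\le N^{1/5}$, one splitting with $m\asymp N$ attains this rate. If $L\ge N^{1/5}$, EHG attains it with $m=\lceil N^{2/5}\rceil$ and $U\ge N^{4/5}$.

## 5 An Instance: The Support Vector Machine

For $L=\infty$ we have $\varphi(t)=(1-t)_+$, and $\varphi''$ is the unit mass at $1$. Almost surely the HPO objective is differentiable at $\lambda$, and (2) holds with $J=\Pi/\lambda$. Here $\Pi$ projects onto the orthogonal complement of the training examples on the margin.

**Theorem 10.** Theorems 3, 6 and 8, Proposition 7 and Corollary 9 hold for $L=\infty$. In particular,

$$\operatorname{Var}(\widehat\nabla_U f)\asymp\frac1U+\frac1{\sqrt{\gamma N}},$$

and for $p=p_0$ and $m\to\infty$,

$$\operatorname{Var}(\widehat\nabla_\infty f)=\frac{1+o(1)}{2\sqrt{\pi\gamma N}}\int\frac{(a^\top z)^2(b^\top z)^2}{\sqrt{z^\top\Omega z}}\,\nu(dz).$$

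**Remark.** At a fixed ratio $\gamma$, additional splittings help until $U\asymp\sqrt N$. The mean squared error then stalls at order $N^{-1/2}$. The choice in Corollary 9, which reaches $N^{-4/5}$, has $\gamma\asymp N^{3/5}$, far outside the range $\gamma\in(0,1)$ used in [1]. No estimator reaches the parametric rate $1/N$ over $\mathcal P$.

## 6 Related Work

**Hypergradient estimation.** Grazzi et al. [4] analyze computational error for smooth problems. Bertrand et al. [5] do so for nonsmooth problems, including the SVM. The ensemble and the question of its variance come from [1]. El Khoury et al. [6] prove parametric rates and a matching lower bound in conditional-moment bilevel problems. Our inner variable is finite-dimensional, yet the optimal rate is nonparametric for large $L$.

**Repeated splitting.** Nadeau and Bengio [7] decompose the variance of repeated holdout into a $1/U$ term and a covariance. Eve et al. [8] report that the gains can last longer than the usual approximation of this covariance predicts. Nachum et al. [9] give minimax limits for $k$-fold cross-validation. These works estimate a risk, while we estimate its derivative.

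**Resampling nonsmooth statistics.** The closest precedents concern the variance of a scalar sample quantile. Its bootstrap estimate has relative error of order $N^{-1/4}$ [10]. Deleting many observations repairs the jackknife [11], and smaller resamples improve the bootstrap rate [12]. Subsample averaging is also known to smooth hard decisions [13] and the second-order term of a quantile [14]. The idea that resampling acts as a kernel belongs to this literature. To our knowledge, the laws (3)–(4), the bias bound uniform in $L$, and the optimality of EHG are new.

**Proof techniques.** We use a Bahadur expansion, developed for the linear SVM by Koo et al. [15], and Hoeffding's decomposition [16]. Lemma 11 is a version of the exact density formula for minimum contrast estimators [17]. The adjugate identity in the proof of Theorem 3 also underlies determinantal averaging [18], where the determinant weights are supplied by the algorithm. Theorem 8 follows the information-inequality approach to bias-variance trade-offs [19, 20].

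## 7 Conclusion

For smoothed and unsmoothed hinge losses, we have determined how much variance can be removed by averaging hypergradients over splittings. At a fixed splitting ratio, the gain ranges from a constant to $\sqrt N$. With the ratio chosen appropriately, the ensemble is rate-optimal among all estimators.

**Limitations and future work.** The dimension and $\lambda$ are fixed, and the results concern hypergradient estimation rather than the excess risk after tuning. The variance law is for exact hypergradients, so unrolled subgradient descent on the hinge loss is covered only by the lower bounds of Section 4.2. The regime $\gamma\to0$, which includes leave-one-out, is not treated.

## Appendix A. Some Auxiliary Lemmas

### A.1 Notation and basic estimates

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Put

$$\xi(\theta,z)=-\varphi'(z^\top\theta)z,\qquad G(\theta)=\mathbb E\,\xi(\theta,z),\qquad \Sigma_\theta=\operatorname{Cov}\xi(\theta,z),$$

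$$\Lambda=\min\{L,\sqrt m\},\qquad \theta_t=\theta^*+t/\sqrt m,\qquad \hat t=\sqrt m(\hat\theta-\theta^*).$$

Then $\nabla G=-H$, $\lambda\theta^*=G(\theta^*)$ and $\lambda\hat\theta=\frac1m\sum_i\xi(\hat\theta,z_i)$. In particular $\|\hat\theta\|\le R/\lambda$, so all hypergradients are bounded by $R^2/\lambda^2$.

**A region where the loss is linear.** By Assumption 2, there are a small ball $\mathcal N$ centered at $\theta_0$ and a ball $\mathcal B$ such that

$$p(z)\ge c,\qquad \xi(\theta,z)=z,\qquad \varphi''(z^\top\theta)=0\qquad(z\in\mathcal B,\ \theta\in\mathcal N). \tag{5}$$

Fix a smooth probability density $\chi$ supported inside $\mathcal B$, and $\epsilon\in(0,1)$ with $\epsilon\chi\le p$ for all $p\in\mathcal P$.

**Regularity.** Let $u_2,\dots,u_r$ be a basis of $\theta_0^\perp$. For $\theta\in\mathcal N$, use the coordinates $y=(z^\top\theta,z^\top u_2,\dots,z^\top u_r)$ and write $z=T_\theta y$. In these coordinates $\ell',\varphi',\varphi''$ depend only on $y_1$, and $\theta$ enters only through $T_\theta$. Since $|\ell'|,|\varphi'|\le1$ and $\int\varphi''=1$, we obtain:

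**(R)** Uniformly in $L$ and $p$, the functions $g$, $H$ and each moment of $\xi(\theta,z)$ are bounded in $C^2(\mathcal N)$, and $z^\top\theta$ has a bounded density.

**Localization.** Strong convexity gives $\|\theta^*-\theta_0\|\le C(1/L+\|p-p_0\|_\infty)$. So $\theta^*$ lies within a quarter of the radius of $\mathcal N$, and $(\theta^*,g(\theta^*),Q)\to(\theta_0,g_0,Q_0)$ along regular sequences. It also gives $\|\hat\theta-\theta^*\|\le\|\bar\xi\|/\lambda$, where $\bar\xi=\frac1m\sum_i\xi(\theta^*,z_i)-G(\theta^*)$. By Hoeffding's inequality,

$$\mathbb P(\|\hat t\|>x)\le Ce^{-cx^2}. \tag{6}$$

Deleting or changing two summands of the inner objective moves its solution by at most $C/m$. Hence all these solutions lie within half the radius of $\mathcal N$, except with probability $Ce^{-cm}$. Every quantity that we integrate over the exceptional event is bounded by a power of $m$, so we omit its contribution.

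**The function $\mathcal V$.** We have $a,b\neq0$, and a nonzero linear form vanishes only on a null subset of the margin hyperplane. Thus $\int(a^\top z)^2(b^\top z)^2d\nu>0$. Also $z^\top\Omega z\asymp1$ on the support of $\nu$.

The density $\varphi''*\phi_v$ is bounded by $\min\{L,v^{-1/2}\}$ and has half its mass in an interval of length $C(1/L+\sqrt v)$. Its squared $L^2$ norm is nonincreasing in $v$, and equals the integral of $\phi_{2v}$ against the nonnegative autocorrelation of $\varphi''$. Since $\phi_{(1-\tau)v}\le(1-\tau)^{-1/2}\phi_v$,

$$\mathcal V(x)\asymp\min\{L,x^{-1/2}\},\qquad \mathcal V(x)\le\mathcal V((1-\tau)x)\le\frac{\mathcal V(x)}{\sqrt{1-\tau}}. \tag{7}$$

**From sequences to uniform bounds.** Suppose a ratio is bounded above and away from zero along some subsequence of every regular sequence. Then it is so bounded for suitable $\varepsilon_0,L_0,m_0$. Otherwise we could select a regular sequence along which it tends to $0$ or $\infty$.

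### A.2 The distribution of the inner solution

Generate each training example from the mixture $p=\epsilon\chi+(p-\epsilon\chi)$, and call it *marked* if it comes from the first component. Let $M$ be the number of marked examples. Put

$$F(\theta)=m\lambda\theta-\sum_{i\text{ unmarked}}\xi(\theta,z_i),$$

and adopt the convention $\chi^{*0}=0$.

**Lemma 11.** Condition on the marks and the unmarked examples, with $M\ge1$. Then $\hat H$ is determined on $\mathcal N$, and the density of $\hat\theta$ on $\mathcal N$ is

$$m^r\det(\lambda I+\hat H(\theta))\,\chi^{*M}(F(\theta)).$$

**Proof.** By (5), marked examples contribute no curvature on $\mathcal N$. For $\theta\in\mathcal N$, we have $\hat\theta=\theta$ exactly when their sum equals $F(\theta)$. This sum has density $\chi^{*M}$. The map $F$ is the gradient of a strongly convex function, so it is injective, and its Jacobian is $m(\lambda I+\hat H)$. Change variables. ∎

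Let $q_{\theta,l}$ be the continuous subprobability density of $\sum_{i\le l}\xi(\theta,z_i)$ on the event that at least one of these examples is marked.

**Lemma 12.** Uniformly in $x\in\mathbb R^r$, $\theta\in\mathcal N$, $L$ and $p$,

$$l^{r/2}q_{\theta,l}\big(lG(\theta)+\sqrt l\,x\big)=\phi_{\Sigma_\theta}(x)\Big[1+\frac{P_{1,\theta}(x)}{\sqrt l}+\frac{P_{2,\theta}(x)}l\Big]+O(l^{-3/2}).$$

Here $P_{1,\theta}$ is an odd polynomial of degree at most three, and $P_{2,\theta}$ has degree at most six. Their coefficients are bounded and Lipschitz in $\theta$.

**Proof.** This is the local Edgeworth expansion [21, §19], and we verify its uniformity. By (5), the characteristic function of $\xi(\theta,z)$ is $\Phi=\epsilon\hat\chi+\Phi_1$ with $|\Phi_1|\le1-\epsilon$. The Fourier transform of $q_{\theta,l}$ is $\Phi^l-\Phi_1^l$, whose modulus is at most

$$l\epsilon|\hat\chi|\,(1-\epsilon+\epsilon|\hat\chi|)^{l-1}.$$

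Its integral outside any fixed neighborhood of zero is therefore $O(e^{-cl})$. Inside that neighborhood, $\Phi_1^l$ is exponentially small.

Moreover, $\|\xi\|\le R$ and $\Sigma_\theta\succeq\epsilon\operatorname{Cov}(\chi)\succ0$. On a fixed small neighborhood, $\log\Phi$ thus has a fourth-order Taylor expansion with a uniform remainder. After centering and substituting $u/\sqrt l$ for the frequency, exponentiation gives the Fourier transform of the stated expansion, with error at most $Cl^{-3/2}(1+\|u\|)^Ce^{-c\|u\|^2}$. Fourier inversion proves the formula. The coefficients are polynomials in the cumulants and the entries of $\Sigma_\theta^{-1}$, so (R) applies to them. ∎

### A.3 The local empirical process

Define

$$W(t)=\Lambda^{-1/2}\sum_{i\le m}\big[\xi(\theta_t,z_i)-\xi(\theta^*,z_i)-G(\theta_t)+G(\theta^*)\big].$$

**Lemma 13.** For $q\ge4r$, $1\le\rho\le c\sqrt m$ and $m^{-1/2}\le\delta\le1$,

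$$\Big\|\sup_{\|t\|,\|t'\|\le\rho,\ \|t-t'\|\le\delta}\|W(t)-W(t')\|\Big\|_q\le C_q\,\rho\,\delta^{1/4}.$$

Moreover, $\|W(\hat t)\|_q\le C_q$.

**Proof.** If $\|\theta-\theta'\|\le d$, monotonicity of $\varphi'$ gives

$$\|\xi(\theta,z)-\xi(\theta',z)\|\le e_d(z):=R\,[\varphi'(z^\top\theta+Rd)-\varphi'(z^\top\theta-Rd)].$$

Here $e_d\le C\min\{1,Ld\}$, and $\mathbb Ee_d\le Cd$ by (R). Take $d=s/\sqrt m$ with $s\le C$. Bernstein's inequality gives, for $\|t-t'\|\le s$,

$$\|W(t)-W(t')\|_q\le C_q\Lambda^{-1/2}\Big(\sqrt{md\min\{1,Ld\}}+\min\{1,Ld\}\Big).$$

This is at most $C_q\sqrt s$ if $L\le m$ or $s\ge m^{-1/2}$.

If $L>m$ and $s\asymp m^{-1/2}$, the whole oscillation of $W$ on a ball of radius $s$ is at most $2\Lambda^{-1/2}\sum_i(e_d(z_i)+\mathbb Ee_d)$. The sum has bounded terms and bounded mean, so this oscillation has $L^q$ norm at most $C_qm^{-1/4}\le C_q\sqrt s$.

Now chain over dyadic grids of mesh $s\le\delta$. Continue indefinitely if $L\le m$, and stop at $s\asymp m^{-1/2}$ otherwise. Each level has $O((\rho/s)^r)$ links and contributes at most $C_q(\rho/s)^{r/q}\sqrt s\le C_q\rho s^{1/4}$. Summation proves the first claim.

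Since $W(0)=0$, it follows that $\|\sup_{\|t\|\le\rho}\|W(t)\|\|_q\le C_q\rho^2$. The second claim follows by summing over the events $\{j-1\le\|\hat t\|<j\}$, using Cauchy–Schwarz and (6). ∎

## Appendix B. Proofs of the Results in Section 3

### B.1 Proof of Theorem 3

Define

$$\Xi(\theta,A)=-g(\theta)^\top\operatorname{adj}(\lambda I+A)\,\theta-\nabla f^*\det(\lambda I+A),$$

so that $\Xi(\theta^*,H(\theta^*))=0$. By Lemma 11, (6) and $\mathbb P(M=0)=(1-\epsilon)^m$,

$$\mathbb Eh-\nabla f^*=\int_{\|t\|\le\log m}\mathbb E\big[\Xi(\theta_t,\hat H(\theta_t))\,m^{r/2}\chi^{*M}(F(\theta_t))\big]dt+O(1/m). \tag{8}$$

The function $\Xi(\theta,A)$ is a linear combination of the minors of $A$, including the empty minor. The Cauchy–Binet formula therefore gives

$$\Xi(\theta,\hat H(\theta))=\sum_{j=0}^r m^{-j}\sum_{|I|=j}\Xi_j(\theta,z_I)\prod_{i\in I}\varphi''(z_i^\top\theta), \tag{9}$$

where $\Xi_j$ is a symmetric polynomial in $j$ examples, with coefficients bounded in $C^2(\mathcal N)$.

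Examples with nonzero curvature are unmarked. Integrate out the other $m-j$ examples and substitute $z_i=T_\theta y_i$ for $i\le j$. The $j$th term of (8) becomes

$$\frac{\binom mj}{m^j}\int\prod_{i\le j}\varphi''(y_{i1})\left[\int_{\|t\|\le\log m}A_j(\theta_t,y)\,m^{r/2}q_{\theta_t,m-j}\big(m\lambda\theta_t-w(\theta_t,y)\big)\,dt\right]dy, \tag{10}$$

where

$$A_j(\theta,y)=\Xi_j\big(\theta,(T_\theta y_i)_{i\le j}\big)\prod_{i\le j}p(T_\theta y_i)|\det T_\theta|,\qquad w(\theta,y)=-\sum_{i\le j}\varphi'(y_{i1})T_\theta y_i .$$

The variable $y$ ranges over a bounded set, on which $\prod_i\varphi''(y_{i1})\,dy$ has bounded mass. Both $A_j$ and $w$ are bounded in $C^2$ as functions of $\theta$. These bounds do not depend on $L$.

Apply Lemma 12 with $l=m-j$. By (R), $G$ is bounded in $C^3$, so the standardized argument is

$$x=Qt+\frac{E_2(t)+jG(\theta^*)-w(\theta^*,y)}{\sqrt m}+O\Big(\frac{(1+\|t\|)^3}m\Big),$$

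with $E_2$ homogeneous and quadratic. The first correction to $x$ is even in $t$. The first corrections to $\Sigma_{\theta_t}$ and $A_j(\theta_t,y)$ are linear in $t$, and $P_{1,\theta}$ is odd. Consequently the inner integrand in (10) equals

$$\phi_{\Sigma_{\theta^*}}(Qt)\Big[A_j(\theta^*,y)+\frac{P(t,y)}{\sqrt m}+O\Big(\frac{(1+\|t\|)^C}m\Big)\Big]+O(m^{-3/2}),$$

where $P(\cdot,y)$ is an odd polynomial. The odd term integrates to zero, so the inner integral is $A_j(\theta^*,y)/\det Q+O(1/m)$. Hence

$$\mathbb Eh-\nabla f^*=\frac1{\det Q}\sum_{j=0}^r\frac1{j!}\,\mathbb E\Big[\Xi_j(\theta^*,z_1,\dots,z_j)\prod_{i\le j}\varphi''(z_i^\top\theta^*)\Big]+O(1/m).$$

To identify the sum, take expectations in (9) at $\theta^*$ and let $m\to\infty$ with $L$ and $p$ fixed. By the law of large numbers, the sum equals $\Xi(\theta^*,H(\theta^*))=0$. ∎

### B.2 Proof of Lemma 4

**Upper bound.** Since $h$ is bounded, assume $L\le m$. Put $D_i(\theta)=\varphi''(z_i^\top\theta)z_iz_i^\top-H(\theta)$. For $i\ne j$, let $\theta^-$ be the solution with summands $i$ and $j$ deleted. Since $\|\hat\theta-\theta^-\|\le C/m$ and $\varphi''$ is $CL^2$-Lipschitz,

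$$\|D_i(\hat\theta)-D_i(\theta^-)\|\le e_i:=\frac{CL^2}m\mathbf 1\{|z_i^\top\theta^--1|\le C/L\}+\frac Cm .$$

Given $\theta^-$, the pairs $(D_i(\theta^-),e_i)$ and $(D_j(\theta^-),e_j)$ are independent. They satisfy $\mathbb ED_i(\theta^-)=0$, $\mathbb E\|D_i(\theta^-)\|\le C$ and $\mathbb Ee_i\le CL/m$. Using also $\|D_i\|\le CL$, we get

$$|\mathbb E\langle D_i(\hat\theta),D_j(\hat\theta)\rangle|\le CL/m,\qquad \mathbb E\|D_i(\hat\theta)\|^2\le CL.$$

Thus $\mathbb E\|\hat H(\hat\theta)-H(\hat\theta)\|^2\le CL/m$. The bound follows from (6) and

$$|h-\nabla f^*|\le C\big(\|\hat\theta-\theta^*\|+\|\hat H(\hat\theta)-H(\hat\theta)\|\big).$$

**Lower bound.** Work along a regular sequence. Put

$$\Delta(t)=-g(\theta_t)^\top(\lambda I+\hat H(\theta_t))^{-1}\theta_t-\nabla f^*.$$

By Lemma 11,

$$\mathbb E(h-\nabla f^*)^2\ge\lambda^r\int_{\|t\|\le1}\mathbb E\big[\Delta(t)^2\,m^{r/2}\chi^{*M}(F(\theta_t))\big]dt. \tag{11}$$

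Let $\mu_\chi$ be the mean of $\chi$. Then $F(\theta_t)-M\mu_\chi$ is a sum of $m$ bounded i.i.d. vectors with mean $O(m^{-1/2})$, so its $L^2$ norm is $O(\sqrt m)$. Also $M/m\to\epsilon$ in probability. By the local central limit theorem for $\chi$, for every $\beta>0$ there is $c_\beta>0$ such that eventually

$$\mathbb P\big(m^{r/2}\chi^{*M}(F(\theta_t))\ge c_\beta\big)\ge1-\beta\qquad(\|t\|\le1). \tag{12}$$

After passing to a subsequence, one of two cases holds.

*Case 1: $L/m\to0$.* The matrix $\sqrt{m/L}\,(\hat H(\theta_t)-H(\theta_t))$ is a centered i.i.d. sum with bounded variance and summands of size $O(\sqrt{L/m})$. The Lindeberg theorem and the delta method give

$$\sqrt{m/L}\,\Delta(t)\Rightarrow \mathrm N\Big(0,\ \int\kappa^2\cdot\int(a^\top z)^2(b^\top z)^2d\nu\Big),$$

and this variance is positive.

*Case 2: $L/m$ is bounded below.* With probability at least $(1-C/L)^m$, which is bounded below, we have $\hat H(\theta_t)=0$. On this event $\Delta(t)\to-a^\top H_0\theta_0/\lambda\ne0$.

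In both cases, $\Delta(t)^2\ge c'\min\{1,L/m\}$ with probability eventually at least $c'$, for some $c'>0$ independent of $t$. Use (12) with $\beta=c'/2$ and apply Fatou's lemma in (11). Finally, $\zeta_m=\mathbb E(h-\nabla f^*)^2-O(m^{-2})$ by Theorem 3. ∎

### B.3 Proof of Lemma 5

Let $\mathcal F=\sigma(z_1,\dots,z_k)$. The matrix $J$ need not concentrate, so we first express its conditional mean through $\hat\theta$, which does.

**Step 1: integration by parts.** Put $\psi=-\nabla\chi/p$ on $\mathcal B$ and $\psi=0$ elsewhere. This function is bounded and $\mathbb E\psi=0$. By (5), $\mathbb E[\xi(\theta^*,z)\psi(z)^\top]=I$.

For $z_i\in\mathcal B$, implicit differentiation and (5) give $\partial\hat\theta/\partial z_i=J/m$. Integrating by parts in $z_i$, with the other examples fixed,

$$m\,\mathbb E_{z_i}[(\hat\theta-\theta^*)\psi(z_i)^\top]=\mathbb E_{z_i}[J\,\chi(z_i)/p(z_i)].$$

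Average this identity over $i>k$. The average of $\chi(z_i)/p(z_i)$ is $1+O_{L^2}(m^{-1/2})$, and $\|J\|\le1/\lambda$. Hence

$$\mathbb E[J\mid\mathcal F]=\mathbb E[\hat t\,S^\top\mid\mathcal F]+O_{L^2}(m^{-1/2}),\qquad S=\frac{\sqrt m}{m-k}\sum_{i>k}\psi(z_i). \tag{13}$$

**Step 2: second-order expansion.** The optimality condition reads $\lambda\hat\theta-G(\hat\theta)=\bar\xi+\sqrt\Lambda\,W(\hat t)/m$. With $X=\sqrt m\,Q^{-1}\bar\xi$, property (R) gives

$$\hat t=X+\sqrt{\Lambda/m}\;Q^{-1}W(\hat t)+O(\|\hat t\|^2/\sqrt m). \tag{14}$$

All moments of $\hat t$, $S$ and $W(\hat t)$ are bounded, and $\mathbb E[XS^\top\mid\mathcal F]=Q^{-1}$ exactly. Also $h=-g(\theta^*)^\top J\theta^*+O_{L^2}(m^{-1/2})$. Substituting (14) into (13) yields

$$\mathbb E[h\mid\mathcal F]=\nabla f^*-\sqrt{\Lambda/m}\;\mathbb E[Y\mid\mathcal F]+O_{L^2}(m^{-1/2}),$$

where $Y=g(\theta^*)^\top Q^{-1}W(\hat t)\,\Psi$ and $\Psi=S^\top\theta^*$.

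Let primes denote the same quantities after $z_{k+1},\dots,z_m$ are replaced by independent copies. Then $\mathbb E[YY']=\|\mathbb E[Y\mid\mathcal F]\|_2^2$, so by Theorem 3,

$$\sqrt{\zeta_k}=\sqrt{\Lambda/m}\,\sqrt{\mathbb E[YY']}+O(m^{-1/2}). \tag{15}$$

**Step 3: the Gaussian limit.** Define

$$\Upsilon_m(u)=\frac m\Lambda\int\big(\varphi'(x+u/\sqrt m)-\varphi'(x)\big)^2dx .$$

Differentiation gives $\Upsilon_m(0)=0$, $|\Upsilon_m'(u)|\le2\max\{1,|u|\}$, and

$$\Upsilon_m''(u)=\frac2\Lambda\int\varphi''(x+u/\sqrt m)\,\varphi''(x)\,dx. \tag{16}$$

It suffices to prove the lemma along subsequences on which $\Upsilon_m$ converges locally uniformly, say to $\Upsilon$.

Fix $t,t'$. Up to $O(1/\Lambda)$, the variance of $a^\top(W(t)-W(t'))$ is

$$\frac m\Lambda\int(a^\top z)^2\Big[\varphi'\Big(z^\top\theta^*+\frac{z^\top t}{\sqrt m}\Big)-\varphi'\Big(z^\top\theta^*+\frac{z^\top t'}{\sqrt m}\Big)\Big]^2p(z)\,dz .$$

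The integrand vanishes unless $z$ is within $C/\Lambda$ of the hyperplane $\{z^\top\theta^*=1\}$. Replace $z$ by its projection onto this hyperplane in $z^\top t$ and $z^\top t'$. By monotonicity of $\varphi'$, this changes the square root of the expression by $O(\Upsilon_m(C/\Lambda)^{1/2})=o(1)$. The same replacement in $(a^\top z)^2p(z)$ costs $O(1/\Lambda)$.

Integrating in the normal direction, we find that the variance tends to $\int(a^\top z)^2\,\Upsilon(z^\top(t-t'))\,d\nu$. Since $W(0)=0$, the covariance of $a^\top W$ tends to

$$\Gamma(t,t')=\frac12\int(a^\top z)^2\big[\Upsilon(z^\top t)+\Upsilon(z^\top t')-\Upsilon(z^\top(t-t'))\big]d\nu .$$

The cross-covariance of $a^\top W$ and $a^\top W'$ tends to $\tau\Gamma$, because they share $k$ summands.

Each summand of $W(t)$ is $O(\sqrt{\Lambda/m})=o(1)$ and has $L^1$ norm $O((\Lambda m)^{-1/2})$. Each summand of $(X,X',\Psi,\Psi')$ is $O(m^{-1/2})$. The covariances between the two groups are therefore $O(\Lambda^{-1/2})=o(1)$.

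By the Lindeberg theorem and Lemma 13, $(a^\top W,a^\top W')$ converges weakly, locally uniformly, to a pair of continuous Gaussian processes. The convergence is joint with that of $(X,X',\Psi,\Psi')$ to an independent centered Gaussian vector $(\mathsf X,\mathsf X',\mathsf P,\mathsf P')$. This vector satisfies

$$\operatorname{Cov}(\mathsf X-\mathsf X')=2(1-\tau)\Omega,\qquad \mathbb E[\mathsf X\mathsf P]=\mathbb E[\mathsf X'\mathsf P']=b .$$

Moreover, $\mathsf P'$ is independent of $(\mathsf X,\mathsf P)$, and $\mathsf P$ is independent of $(\mathsf X',\mathsf P')$.

By (14), $\hat t-X\to0$ in probability. Since $YY'$ has bounded moments,

$$\mathbb E[YY']\to\tau\,\mathbb E[\Gamma(\mathsf X,\mathsf X')\mathsf P\mathsf P']=-\frac\tau2\int(a^\top z)^2\,\mathbb E\big[\Upsilon(z^\top(\mathsf X-\mathsf X'))\,\mathsf P\mathsf P'\big]d\nu .$$

The first two terms of $\Gamma$ drop out by the independence just noted.

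**Step 4: the constant.** Replace $\Upsilon$ by $\Upsilon_m$, which costs $o(1)$ by dominated convergence. Two Gaussian integrations by parts and (16) give

$$\begin{aligned}\mathbb E\big[\Upsilon_m(z^\top(\mathsf X-\mathsf X'))\mathsf P\mathsf P'\big]&=-(b^\top z)^2\,\mathbb E\,\Upsilon_m''(z^\top(\mathsf X-\mathsf X'))\\&=-\frac2\Lambda(b^\top z)^2\,\big\|\varphi''*\phi_{(1-\tau)z^\top\Omega z/m}\big\|_{L^2(\mathbb R)}^2 .\end{aligned}$$

Thus $\mathbb E[YY']=\tau\,\mathcal V((1-\tau)/m)/\Lambda+o(1)$. By (7), the main term is bounded away from zero. Since $\Lambda\to\infty$, (15) proves the lemma. ∎

### B.4 Proof of Theorem 6

Let $\bar h_U$ be the average of $h$ over the $U$ training sets. Let $K$ be the overlap of two independent uniform training sets. Then

$$\operatorname{Var}(\bar h_U)=\frac{\zeta_m}U+\Big(1-\frac1U\Big)\mathbb E\zeta_K,\qquad \|\widehat\nabla_U f-\bar h_U\|_2\le\frac C{\sqrt n}\le\frac C{\sqrt N}. \tag{17}$$

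The inequality holds for one splitting by conditioning on its training set, and extends to averages by the triangle inequality.

We claim that along every regular sequence,

$$\mathbb E\zeta_K=(1+o(1))\,\mathcal V(\gamma/N)/N. \tag{18}$$

Note that $\gamma/N=(1-m/N)/m$. Passing to a subsequence, assume $m/N\to\tau\in[0,1)$.

Suppose first that $\tau>0$. For each $s>0$, the hypergeometric variable $K$ satisfies $|K/m-\tau|\le s$ except with probability exponentially small in $m$. The sequence $\zeta_k$ is bounded and nondecreasing in $k$. Apply Lemma 5 at $\tau\pm s$, use (7), and let $s\to0$. This gives (18).

Now suppose that $\tau=0$. Hoeffding's decomposition gives $\zeta_k=\sum_{j\ge1}\binom kj\sigma_j^2$, where the $\sigma_j^2\ge0$ do not depend on $k$. For $k\le k_0=\lceil m/2\rceil$ we have $\binom kj\le(k/k_0)^j\binom{k_0}j$. By Lemma 5,

$$0\le\zeta_k-k\sigma_1^2\le(k/k_0)^2\zeta_{k_0}\le Ck^2\Lambda/m^3. \tag{19}$$

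Take $k=\lfloor sm\rfloor$, apply Lemma 5 and (7), and let $s\to0$. This gives $m^2\sigma_1^2=(1+o(1))\mathcal V(1/m)$.

Finally,

$$\mathbb EK=\frac{m^2}N,\qquad \mathbb EK^2\le\frac{m^4}{N^2}+\frac{m^2}N,\qquad \mathbb P(K>m/2)\le2^m(m/N)^{m/2}=o(1/N).$$

Averaging (19) therefore gives $\mathbb E\zeta_K=m^2\sigma_1^2/N+o(\Lambda/N)$, which proves (18).

By (7) and (18), $\operatorname{Var}(\bar h_U)\ge\mathbb E\zeta_K\asymp\Lambda/N$. Since $\Lambda\to\infty$, the error in (17) is negligible uniformly in $U$, and (4) follows. Since $\mathbb E\zeta_K\le\zeta_m$, the variance in (17) is within a factor two of $\zeta_m/U+\mathbb E\zeta_K$. Lemma 4 now gives (3). ∎

## Appendix C. Proofs of the Results in Sections 4 and 5

### C.1 Proof of Proposition 7

Condition on the training index sets $I_1,\dots,I_U$. The average of $h$ over them has variance

$$U^{-2}\sum_{u,v}\zeta_{|I_u\cap I_v|}\ge\zeta_m/U.$$

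Averaging this statistic over all permutations of the data produces $\bar h_\infty$ and cannot increase its variance. So its variance is also at least $\mathbb E\zeta_K$, and hence at least $\frac12(\zeta_m/U+\mathbb E\zeta_K)$. The validation noise is negligible by the argument for (17), and the claims follow as in B.4. ∎

### C.2 Proofs of Theorem 8 and Corollary 9

Choose $z^\circ$ on the margin hyperplane with $p_0(z^\circ)>0$ and $(a^\top z^\circ)(b^\top z^\circ)\ne0$. Let $\theta^*$, $Q$ and $g=g(\theta^*)$ refer to $p_0$ at the given $L$, and use the coordinates $y$ associated with $\theta^*$.

Fix a smooth compactly supported function $\beta$ with $\beta=1$ on $[-1,1]$ and $\int\beta=0$. Fix a nonzero smooth bump $\omega(y_2,\dots,y_r)\ge0$ supported close to the corresponding coordinates of $z^\circ$, taking $\omega=1$ if $r=1$. For $1/L\le\delta\le\delta_0$, set

$$\eta(z)=\beta\Big(\frac{y_1-1}\delta\Big)\,\omega(y_2,\dots,y_r),\qquad p_\alpha=p_0+\alpha\eta,\qquad 0\le\alpha\le\bar\alpha:=c_2\delta^2 .$$

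For small $\delta_0$ and large $L_0$, the support of $\eta$ lies close to $z^\circ$. On it, $p_0\ge c$, and $(g^\top Q^{-1}z)(z^\top Q^{-1}\theta^*)$ has constant sign and modulus at least $c$.

We have $\int\eta=0$ and $\|\eta\|_{C^2}\le C\delta^{-2}$. For small $c_2$, it follows that $p_\alpha\in\mathcal P$ and

$$\int|\eta|\le C\delta,\qquad \int\eta^2/p_\alpha\le C\delta .$$

By strong convexity and (R), replacing $p_0$ by $p_\alpha$ changes $\theta^*$ and $g(\theta^*)$ by $O(\alpha\delta)$. It changes $Q$ by $\alpha\int\varphi''(z^\top\theta^*)\eta(z)zz^\top dz+O(\alpha\delta)$. Hence

$$\nabla f^*(p_\alpha)-\nabla f^*(p_0)=\alpha\int\varphi''(z^\top\theta^*)\,\eta(z)\,(g^\top Q^{-1}z)(z^\top Q^{-1}\theta^*)\,dz+O(\alpha\delta+\alpha^2).$$

Since $\delta\ge1/L$, the factor $\beta$ equals one wherever $\varphi''\neq0$. The integral is therefore bounded away from zero. After decreasing $\delta_0$,

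$$|\nabla f^*(p_{\bar\alpha})-\nabla f^*(p_0)|\ge c_1\bar\alpha .$$

We may assume $V<\infty$. Cauchy–Schwarz gives

$$\Big|\frac d{d\alpha}\mathbb E_{p_\alpha}\hat D\Big|=\Big|\operatorname{Cov}_{p_\alpha}\Big(\hat D,\sum_{i\le N}\frac{\eta(z_i)}{p_\alpha(z_i)}\Big)\Big|\le\sqrt{CVN\delta}.$$

Integration over $\alpha$ yields $c_1\bar\alpha-2B\le\bar\alpha\sqrt{CVN\delta}$.

Choose $\delta=\max\{1/L,\sqrt{4B/(c_1c_2)}\}$, which is at most $\delta_0$ for suitable $L_0$ and $B_0$. Then $2B\le c_1\bar\alpha/2$, so $V\ge c/(N\delta)$. This proves Theorem 8.

For Corollary 9, the worst-case mean squared error is at least $\max\{B^2,V\}$. Either $B\ge N^{-2/5}$, or Theorem 8 gives $V\ge c\min\{L,N^{1/5}\}/N$. The upper bounds follow by substituting the stated choices into Theorems 3 and 6. ∎

### C.3 Proof of Theorem 10

Let $\hat\theta$ be the hinge solution, and let $A=\{i:z_i^\top\hat\theta=1\}$. Optimality gives $m\lambda\hat\theta=\sum_is_iz_i$, with $s_i=\mathbf 1\{z_i^\top\hat\theta<1\}$ off $A$ and $s_i\in[0,1]$ on $A$.

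Almost surely no $r+1$ examples lie on an affine hyperplane, and any $r$ are linearly independent. So the matrix $Z_A$ with rows $z_i^\top$, $i\in A$, has full row rank. Let $\Pi_A$ be the orthogonal projection onto its kernel.

Suppose $s_i\in\{0,1\}$ for some $i\in A$, and put $A'=A\setminus\{i\}$. Then for some index set $I$,

$$\hat\theta=Z_{A'}^+\mathbf 1+\frac1{m\lambda}\Pi_{A'}\sum_{j\in I}z_j .$$

Given the other examples, $z_i^\top\hat\theta=1$ is then one of finitely many polynomial equations in $z_i$. None of them holds at $z_i=0$, so this event has probability zero.

Thus almost surely $s_i\in(0,1)$ on $A$. The margin set and the set of margin violators are then locally constant in $\lambda$. The displayed formula holds with $A$ in place of $A'$ and $I$ the set of violators, and differentiating it gives $\partial_\lambda\hat\theta=-\Pi_A\hat\theta/\lambda$.

Now fix the sample and let $L\to\infty$. The smoothed losses converge uniformly to the hinge loss, so the solutions $\hat\theta_L$ converge to $\hat\theta$. Examples outside $A$ eventually have zero curvature. For $i\in A$, linear independence forces $-\varphi'(z_i^\top\hat\theta_L)\to s_i\in(0,1)$. Since $\kappa>0$ on $(-1,1)$, this implies $\varphi''(z_i^\top\hat\theta_L)\to\infty$. Hence $J\to\Pi_A/\lambda$.

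Almost surely $\hat\theta\ne0$ and no validation margin lies at a discontinuity of $\ell'$. The hypergradients therefore converge almost surely and boundedly, and so do their means, variances and covariances. The quantities $\nabla f^*$ and $\mathcal V(x)$ converge as well.

The bounds in Theorem 3, (3) and Proposition 7 are uniform in $L$, so they pass to the limit. For the statements along regular sequences, choose at each index a finite $L$ so large that the variances and $\mathcal V$ are within a factor $1+1/m$ of their positive limits.

Property (R) and the argument in C.2 hold unchanged when $\varphi''$ is the unit mass at $1$. If $B=0$, let $\delta\to0$ there. Finally, the displayed formulas of Theorem 10 follow from $\sqrt m/N\asymp(\gamma N)^{-1/2}$ and $\|\phi_v\|_{L^2(\mathbb R)}^2=1/(2\sqrt{\pi v})$. ∎
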